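\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\def\gp{\mathcal{GP}}
\def\R{\mathbb{R}}
\def\mean{\mathbb{E}}
\def\var{\mathrm{Var}}
\def\x{\mathbf{x}}
\def\xb{\tilde{\mathbf{x}}}
\def\z{\mathbf{z}}
\def\e{\mathbf{e}}
\def\p{\mathbf{p}}
\def\bgamma{\boldsymbol{\gamma}}

\title{Gaussian Process Attributions from a Single Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature attribution explains a prediction by dividing it among the inputs of the model. Butler, Feng and Djuri\'c showed that when the model is a Gaussian process (GP) with a $C^1$ mean and a $C^2$ covariance, its integrated gradients attributions are GPs with explicit moments, and that they sum to the change in the prediction. In this work, we give a simpler proof under the same hypotheses. We average a difference quotient of the GP along a step path, which is a finite sum, and extend this average by continuity in the path and the step size. The derivative, the Riemann sums and the attribution are then values of one continuous process, and completeness reduces to a telescoping sum. The proof is self-contained. It uses no prior theory of derivatives or integrals of GPs, no chain rule, and no regularity of the samples.
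\end{abstract}

\noindent\textbf{Keywords:} explainable AI, feature attribution, Gaussian processes, integrated gradients, finite differences

\section{Introduction}
A prediction of a machine learning model is easier to trust when one can say which inputs were responsible for it. In explainable artificial intelligence, this question is often answered by giving each feature a share of the prediction. The integrated gradients (IG) method of \citet{sundararajan} computes each share by integrating a partial derivative from a baseline to the input. When the model is a Gaussian process (GP), the shares are random. The main theorem of \citet{butler} gives their distribution: each attribution is a GP, with a mean and covariance that are integrals of derivatives of the mean and covariance of the model.

IG is a derivative followed by an integral, and the usual argument keeps to this order. It constructs the derivative of the GP, then constructs the integral of that derivative, and finally uses the gradient theorem to add up the attributions. In this paper, we replace the three stages by one extension by continuity.

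\subsection{Related Work}
\citet{seitz} observed that the Riemann sum approximation to the IG attribution of a GP is Gaussian. \citet{butler} treat the exact attribution with four lemmas, on differentiation, precomposition, integration and scaling. Two steps of their argument need repair. Convergence in $L^2$ is inferred from convergence of means and variances, an inference that fails for independent standard normal variables. Completeness is deduced from differentiability of the samples, which the hypotheses do not provide (Proposition~\ref{prop:rough}).

General theorems on linear images of GPs are given by \citet{pfortner} for bounded operators and by \citet{matsumoto} for closed operators. They require the samples to lie in the domain of the operator. \citet{dacosta} give conditions on the kernel for sample regularity, and point out that it differs from mean-square regularity.

The closest approach to ours is classical mean-square calculus \citep{loeve}. Recently, \citet{elboukkouri} applied Lo\`eve's convergence criterion to limits of combinations of point evaluations, verifying it separately for derivatives and for integrals. We borrow two standard tools from this line of work: the Cauchy argument behind the criterion, and the expression of a second difference of the kernel as a double integral. The fact that $L^2$ limits of Gaussian variables are Gaussian is also classical \citep[Chapter 1]{legall}.

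Our telescoping sum moves one coordinate at a time. This device appears in the textbook proof that continuous partial derivatives imply differentiability \citep[Theorem 9.21]{rudin}. In profit and loss attribution it is called sequential updating, and its limits on fine grids were studied by \citet{jetses} and \citet{junike}.

\subsection{Contributions}
The theorem we prove belongs to \citet{butler}, and the tools above are not new. Our contribution is to index finite differences by both a path and a step size. With this index set, a single limit shows that the derivative and the integral exist, that the attributions are Gaussian with the stated moments, and that they satisfy completeness. The whole argument is in Appendix~\ref{app:proofs}.

\section{The Feature Attribution Problem}
Fix a baseline $\xb\in\R^D$. For an input $\x\in\R^D$, let $\bgamma_\x(t)=\xb+t(\x-\xb)$, $0\le t\le 1$, be the segment from $\xb$ to $\x$. Given a model $F:\R^D\to\R$, IG assigns to feature $i$ the share
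\begin{equation}
\label{eq:IG}
attr_i(\x|F)=(x_i-\tilde x_i)\int_0^1 \partial_i F(\bgamma_\x(t))\,dt .
\end{equation}
The shares satisfy \emph{completeness} if their sum is $F(\x)-F(\xb)$.

\medskip\noindent\textbf{Notation:}
We write $\e_i$ for the $i$th coordinate vector and $\partial_i$ for the corresponding partial derivative. For a kernel $k(\x,\x')$, the operator $\partial_i$ acts on $\x$ and $\partial_i'$ acts on $\x'$. The Euclidean norm is $|\cdot|$, and $\|Y\|=(\mean Y^2)^{1/2}$ is the $L^2$ norm of a random variable $Y$.

\section{Gaussian Processes}
A family of random variables $(X(a))_{a\in T}$ is a GP if every finite linear combination of its members is Gaussian, possibly with variance zero. We write $X\sim\gp(M,K)$ when its mean function is $M$ and its covariance function is $K$. In this section, we say what \eqref{eq:IG} means for a GP and state the one lemma that we need.

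\subsection{Derivatives and Integrals of GPs}
As in the appendix of \citet{butler}, limits are taken in $L^2$. Thus $\partial_iF(\z)$ is the $L^2$ limit of $(F(\z+h\e_i)-F(\z))/h$ as $h\to0$. The integral in \eqref{eq:IG} is the $L^2$ limit of its Riemann sums, over arbitrary tagged partitions, as the mesh tends to zero. We will prove that both limits exist.

One may instead evaluate \eqref{eq:IG} on each sample. Corollary~\ref{cor:samples} shows that this gives the same result whenever it is possible. It is not always possible.

\begin{prop}[A $C^2$ kernel with nondifferentiable samples]
\label{prop:rough}
There is a process $F\sim\gp(0,k)$ on $\R^2$ with $k\in C^2$ such that almost every sample has no partial derivative in $x_1$ at any point of the segment from $(0,0)$ to $(1,1)$.
\end{prop}

The example is given in Appendix~\ref{app:example}. It explains the choice of definition and is not used in the proof of the theorem.

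\subsection{Extensions of GPs}
A GP can be extended to any limit point to which its mean and covariance extend continuously.

\begin{lemma}[Extension by continuity]
\label{lem:extend}
Let $T_0$ be a dense subset of a metric space $T$, and let $M:T\to\R$ and $K:T\times T\to\R$ be continuous. Every process $X\sim\gp(M,K)$ on $T_0$ extends, on the same probability space, to a process $X\sim\gp(M,K)$ on $T$ that is continuous as a map from $T$ to $L^2$.
\end{lemma}

This fact is classical, and we include its short proof in Appendix~\ref{app:extend}.

\section{Attributions in GP Models}
We now state Theorem 1 of \citet{butler}, with the existence of the attributions made explicit.

\begin{theorem}[The attributions of a GP are GPs]
\label{thm:main}
Let $m\in C^1(\R^D)$, $k\in C^2(\R^D\times\R^D)$ and $F\sim\gp(m,k)$. For each $i=1,\dots,D$, the attribution \eqref{eq:IG} exists at every $\x$, and $attr_i(\cdot|F)\sim\gp(\mu_i,\kappa_i)$ with
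\begin{align}
\mu_i(\x)&=(x_i-\tilde x_i)\int_0^1\partial_i m(\bgamma_\x(s))\,ds,
\label{eq:mu}\\
\kappa_i(\x,\x')&=(x_i-\tilde x_i)(x_i'-\tilde x_i)\int_0^1\!\!\int_0^1
\partial_i\partial_i'k(\bgamma_\x(s),\bgamma_{\x'}(t))\,ds\,dt.
\label{eq:kappa}
\end{align}
Moreover, for every $\x$, almost surely
\begin{equation}
\label{eq:complete}
\sum_{i=1}^D attr_i(\x|F)=F(\x)-F(\xb).
\end{equation}
This sum is a GP with mean $m(\x)-m(\xb)$ and covariance $k(\x,\x')+k(\xb,\xb)-k(\x,\xb)-k(\x',\xb)$.
\end{theorem}

The idea is to study the averaged difference quotient
\begin{equation}
\label{eq:X}
X_i(\p,h)=\int_0^1\frac{F(\p(t)+h\e_i)-F(\p(t))}{h}\,dt,
\end{equation}
where $h\ne0$ and the path $\p$ takes finitely many values. This is a finite linear combination of values of $F$, so it is Gaussian. The formulas for its mean and covariance remain continuous when both restrictions on $(\p,h)$ are dropped, so Lemma~\ref{lem:extend} drops them for $X_i$ too. At $h=0$, a constant path gives a derivative, a step path gives a Riemann sum, and the segment $\bgamma_\x$ gives the IG integral. Approaching the segment along staircases gives completeness. The details are in Appendix~\ref{app:thm}.

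The theorem carries over to attributions computed sample by sample.

\begin{coro}[Attributions of the samples]
\label{cor:samples}
In the setting of Theorem~\ref{thm:main}, suppose that almost every sample has an $i$th partial derivative at each point of $\bgamma_\x$, and that this derivative is Riemann integrable along $\bgamma_\x$. Then \eqref{eq:IG}, evaluated on the samples, equals $attr_i(\x|F)$ almost surely. In particular, if the samples are almost surely $C^1$, then Theorem~\ref{thm:main} holds for their attributions.
\end{coro}

\subsection{Comments on Other Proofs}
The quickest argument for a result of this kind cites the theorem that a continuous linear map sends a Gaussian measure to a Gaussian measure. Applied on the space $C^1$, it needs $C^1$ samples, so by Proposition~\ref{prop:rough} it does not prove Theorem~\ref{thm:main} as stated.

The shortest earlier route we know that is valid under the stated hypotheses is to repair the original proof with textbook mean-square calculus. That route needs a Cauchy argument for the difference quotients, the $L^2$ continuity of the derivative, and a second Cauchy argument for its Riemann sums. The moments must be carried through both limits. Completeness then needs the gradient theorem and its transfer to $L^2$-valued maps. Our proof has one Cauchy argument and one moment computation, which is made on finite sums. It does not use the gradient theorem even for deterministic functions.

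\section{Conclusion}
We have shown that the attributions of a GP are limiting values of one family of finite differences, whose moments are continuous in the path and the step size. The distribution of the attributions and their completeness both follow from this continuity. The argument also shows that the staircase sums \eqref{eq:stairs}, which use no derivatives and satisfy completeness exactly, converge in mean square to the IG attributions.

\appendix
\section{Proofs}
\label{app:proofs}
Section~\ref{app:extend} proves the lemma, and Section~\ref{app:thm} proves the theorem and its corollary. Beyond elementary calculus, we use only that Cauchy sequences in $L^2$ converge and that a characteristic function determines a distribution.

\subsection{Extensions of GPs}
\label{app:extend}

\begin{proof}[Proof of Lemma~\ref{lem:extend}]
For $a,b\in T_0$,
\begin{equation}
\label{eq:dist}
\|X(a)-X(b)\|^2=(M(a)-M(b))^2+K(a,a)-2K(a,b)+K(b,b).
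\end{equation}
The right side is continuous on $T\times T$ and vanishes when $a=b$. Given $a\in T$, choose $a_n\in T_0$ tending to $a$, with $a_n=a$ if $a\in T_0$. By \eqref{eq:dist}, the sequence $X(a_n)$ is Cauchy in $L^2$. Let $X(a)$ be its limit. Means and covariances pass to $L^2$ limits, so the extended process has mean $M$ and covariance $K$. Hence \eqref{eq:dist} holds on all of $T$, which proves continuity.

Any finite linear combination $Y$ of the variables $X(a)$ is an $L^2$ limit of Gaussian variables $Y_n$. For real $\theta$,
\[
\mean e^{\mathrm{i}\theta Y}
=\lim_n e^{\mathrm{i}\theta\,\mean Y_n-\theta^2\var(Y_n)/2}
=e^{\mathrm{i}\theta\,\mean Y-\theta^2\var(Y)/2},
\]
so $Y$ is Gaussian.
\end{proof}

\subsection{Attributions of a GP}
\label{app:thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The extension.}
Let $T$ be the set of pairs $(\p,h)$ with $\p:[0,1]\to\R^D$ bounded and measurable and $h\in\R$, under the distance $\sup_t|\p(t)-\p'(t)|+|h-h'|$. Let $T_0$ consist of the pairs in which $\p$ takes finitely many values and $h\neq0$. Rounding $\p$ to a fine grid and perturbing $h$ shows that $T_0$ is dense.

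On $T_0$, formula \eqref{eq:X} is a finite linear combination of values of $F$, so it defines a GP $X_i$. Apply the identity
\[
\frac{f(\z+h\e_i)-f(\z)}{h}=\int_0^1\partial_if(\z+uh\e_i)\,du
\]
to $m$, and to each argument of $k$ in turn. This gives the mean and covariance of $X_i$:
\begin{align}
M_i(\p,h)&=\int_{[0,1]^2}\partial_i m\big(\p(s)+uh\e_i\big)\,du\,ds,
\label{eq:M}\\
K_i(\p,h;\p',h')&=\int_{[0,1]^4}\partial_i\partial_i'k\big(\p(s)+uh\e_i,\ \p'(t)+vh'\e_i\big)\,du\,dv\,ds\,dt.
\label{eq:K}
\end{align}
These expressions are defined and continuous on all of $T$ and $T\times T$, because $\partial_im$ and $\partial_i\partial_i'k$ are uniformly continuous on bounded sets. By Lemma~\ref{lem:extend}, $X_i$ extends to an $L^2$-continuous process $X_i\sim\gp(M_i,K_i)$ on $T$.

\medskip\noindent\emph{The distribution.}
For the constant path $\p\equiv\z$, \eqref{eq:X} is the difference quotient of $F$ at $\z$, so continuity at $h=0$ shows that $\partial_iF(\z)$ exists. Now take a partition of $[0,1]$ into intervals $I_l$ with tags $\tau_l$, and let $\p=\bgamma_\x(\tau_l)$ on $I_l$. Letting $h\to0$ in the finite sum \eqref{eq:X} gives
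\[
X_i(\p,0)=\sum_l |I_l|\,\partial_iF(\bgamma_\x(\tau_l)),
\]
which is the Riemann sum of the integral in \eqref{eq:IG}. As the mesh tends to zero, $\p\to\bgamma_\x$ uniformly. By continuity the integral exists, and
\begin{equation}
\label{eq:value}
attr_i(\x|F)=(x_i-\tilde x_i)\,X_i(\bgamma_\x,0).
\end{equation}
Linear combinations of these variables are linear combinations of values of $X_i$, so $attr_i(\cdot|F)$ is a GP. Setting $h=h'=0$ in \eqref{eq:M} and \eqref{eq:K} gives \eqref{eq:mu} and \eqref{eq:kappa}.

\medskip\noindent\emph{Completeness.}
Write $d_i=x_i-\tilde x_i$. Walk from $\xb$ to $\x$ in $n$ rounds, moving coordinate $i$ by $d_i/n$ for $i=1,\dots,D$ in each round. The corners of this staircase are
\[
\z_{l,i}=\bgamma_\x(l/n)+\frac{d_1\e_1+\dots+d_i\e_i}{n},
\qquad 0\le l<n,\quad 0\le i\le D.
\]
For $i\ge1$, let $\p_{n,i}$ equal $\z_{l,i-1}$ on $[l/n,(l+1)/n)$, with the last interval closed. Then
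\begin{equation}
\label{eq:stairs}
d_i\,X_i(\p_{n,i},d_i/n)=\sum_{l=0}^{n-1}\big(F(\z_{l,i})-F(\z_{l,i-1})\big).
\end{equation}
Indeed, this is \eqref{eq:X} if $d_i\ne0$, and both sides vanish if $d_i=0$. Since $\z_{l,0}=\bgamma_\x(l/n)$ and $\z_{l,D}=\bgamma_\x((l+1)/n)$, the sum over $i$ telescopes:
\[
\sum_{i=1}^D d_i\,X_i(\p_{n,i},d_i/n)=F(\x)-F(\xb).
\]
We have $\sup_t|\p_{n,i}(t)-\bgamma_\x(t)|\le|\x-\xb|/n$, so $(\p_{n,i},d_i/n)\to(\bgamma_\x,0)$ in $T$. Continuity and \eqref{eq:value} now give \eqref{eq:complete}. Finally, $F(\x)-F(\xb)$ is linear in the values of $F$, so it is a GP, and expanding its mean and covariance gives the stated expressions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
If a sequence converges both almost surely and in $L^2$, the two limits agree almost surely. Apply this first to the difference quotients with $h=1/n$ at the countably many points $\bgamma_\x(t)$ with $t$ rational, and then to the Riemann sums $\frac1n\sum_{l=1}^n\partial_iF(\bgamma_\x(l/n))$.
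\end{proof}

\section{A Model with Nondifferentiable Samples}
\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
We use the familiar construction by shrinking bumps. Let $\phi$ be a smooth function supported in $[3/4,5/4]$ with $\phi(1)=1$, and let $\xi_2,\xi_3,\dots$ be independent standard normal variables. Define
\[
G(u)=\sum_{n\ge2}\frac{\xi_n}{2^n\sqrt{\log n}}\,\phi(2^nu),
\qquad F(x_1,x_2)=G(x_1-x_2).
\]
At most one term is nonzero at each $u$, so $G$ is a centered GP with covariance
\[
g(u,v)=\sum_{n\ge2}\frac{\phi(2^nu)\,\phi(2^nv)}{4^n\log n}.
\]
The terms have disjoint supports, and the derivatives of order at most two of the $n$th term are $O(1/\log n)$ uniformly. The series therefore converges in $C^2$, and the kernel $k(\x,\x')=g(x_1-x_2,x_1'-x_2')$ of $F$ is $C^2$.

At every point $(t,t)$, the difference quotient of $F$ with step $2^{-n}\e_1$ equals $\xi_n/\sqrt{\log n}$. The probability that it exceeds $1$ is asymptotic to $(2\pi n\log n)^{-1/2}$, which is not summable. By the second Borel--Cantelli lemma and symmetry, almost surely the quotient is above $1$ infinitely often and below $-1$ infinitely often, so it has no limit.
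\end{proof}

At a fixed point of the segment, this argument involves only countably many values of $F$. The derivative there thus fails to exist almost surely for every GP with the same mean and kernel.

\end{document}
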